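# FULLY PROJECTION-FREE PROXIMAL STOCHASTIC GRADIENT WITH A NEAR-OPTIMAL NUMBER OF CONSTRAINT QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In constrained stochastic optimization, inspecting the feasible set can cost far more than sampling a subgradient. For a smooth convex set, Li, Cao and Chen obtained the rates $O(1/\sqrt T)$ and $O(\log T/T)$ for convex and strongly convex objectives without projections or linear programs. Their method queries the constraint in each of its $T$ iterations, and its error bound grows with the curvature of the set. We propose a method that attains the optimal rates $O(1/\sqrt T)$ and $O(1/T)$ with curvature-free constants, and samples subgradients only at feasible points. Let $\kappa$ be the curvature times the diameter. In the convex case, the whole run makes $\tilde O(\kappa^{2/3}+\kappa^{1/2}T^{1/4})$ separation queries in expectation. In the strongly convex case, the number of queries is polylogarithmic in $T$. We also prove lower bounds for randomized methods in high dimension, which match these counts up to logarithmic factors, including the exponent $2/3$.

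**INDEX TERMS** Proximal stochastic gradient, projection-free optimization, separation oracle, lower bounds.

## I. INTRODUCTION

The proximal stochastic gradient method keeps its iterates feasible by projecting them, which is expensive on a complicated set. Li, Cao and Chen [1] replaced this step by the approximate projection of Levy and Krause [2], which needs only bisection and a normal vector. Their main theorem gives the rates $O(1/\sqrt T)$ for convex and $O(\log T/T)$ for strongly convex objectives over a smooth set.

The constraint is nevertheless evaluated in every iteration. If it is defined by a dataset, each evaluation is a full pass over the data, and the benefit of sampling is lost. This raises two questions:

- Can the optimal rates be reached with far fewer than $T$ constraint queries, without evaluating the objective outside the feasible set?
- How many queries are necessary, in terms of both $T$ and the curvature?

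We answer both up to logarithmic factors. Our method runs on two clocks. One refreshes the stochastic subgradient. The other refreshes a local description of the set, consisting of an inner ball and an outer half-space. Between two such refreshes, feasibility is certified without any query.

Let $\mu$ be the curvature, $R$ the diameter, $\kappa=\mu R$, and $M$ a bound on the subgradients and the noise. Our contributions are as follows.

- For convex objectives, $T$ stochastic subgradients and $\tilde O(\kappa^{2/3}+\kappa^{1/2}T^{1/4})$ separation queries give error $3MR/\sqrt T$. With values and gradients of the constraint, $O(\kappa^{1/2}T^{1/4})$ queries suffice when $T\ge\kappa$.
- For $\alpha$-strongly convex objectives, $\tilde O(\kappa^{2/3}+\sqrt{\mu M/\alpha})$ separation queries give error $O(M^2/(\alpha T))$. This also removes the factor $\log T$ from the rate in [1].
- In high dimension, relative accuracy $\epsilon$ requires $\Omega(\kappa^{2/3}+\sqrt{\kappa/\epsilon})$ separation queries, even for a known linear objective.

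Section II reviews earlier work and Section III fixes the setting. Section IV describes the method, Section V proves the upper and lower bounds, and Section VI concludes.

## II. RELATED WORK

### A. PROJECTION-FREE OFFLINE OPTIMIZATION

Frank–Wolfe methods access the set by linear minimization [3]. Pokutta [4] showed that smoothness of the set does not improve their worst-case order. Liu and Grimmer [5] accelerate over smooth sets with line searches and normals. Their accelerated method needs a smooth deterministic objective, and its constants depend on the depth of a chosen interior point. Zhang and Lan [6] obtain $O(1/\sqrt\epsilon)$ evaluations for smooth deterministic problems by linearizing the constraints inside Nesterov's method, with iterates that may be infeasible. The moving balls method [7] stays feasible by using inner balls.

### B. PROJECTION-FREE ONLINE OPTIMIZATION

Levy and Krause [2] proved $O(\sqrt T)$ and $O(\log T)$ regret over smooth sets. For general sets, $O(\sqrt T)$ regret is possible with membership or separation oracles [8], [9], and with one constraint evaluation per round [10]. All these methods query the set in every round.

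### C. PROJECTION-FREE STOCHASTIC OPTIMIZATION

The methods of [11], [12] use one or logarithmically many projections, but evaluate the constraint $T$ times. For general sets, MOPES [13] reaches error $O(1/\sqrt T)$ with $O(\sqrt T)$ exact projections, and samples subgradients outside the set. On smooth sets, we reduce the exponent to $1/4$ with a weaker oracle and feasible samples.

Our starting point is [1], and the closest techniques are those of [6] and Lan's gradient sliding [14]. Together, these two suggest the exponent $1/4$ when constraint values are available and the objective can be evaluated everywhere. We need neither condition, and the two clocks keep the number of subgradients below $T$ even when the set requires more than $T$ queries.

We also borrow inner balls from [7], fixed-length separation steps from [9], gradients at running averages from [15], and restarts from [16]. The lower bounds use the hard function of [17], local smoothing as in [18], and random rotations as in [19]. The exponent $2/3$ appeared earlier, with the same type of hard function, for ball optimization oracles [20]. To our knowledge, it is new for separation oracles.

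## III. PRELIMINARIES

### A. NOTATIONS

Norms are Euclidean, $B(c,\rho)$ is a closed ball, and $P_{\mathcal A}$ is the projection onto $\mathcal A$. The symbols $O$ and $\Omega$ hide absolute constants in all formal statements, and $\tilde O$ also hides powers of $\log(\kappa T)$. The problem is

$$\min_{x\in\mathcal X}F(x):=f(x)+r(x),\qquad \mathcal X=\{x\in\mathbb R^d:h(x)\le0\}.\tag{1}$$

We write $x_*$ for a minimizer and $F_*=F(x_*)$. A point $x_1\in\mathcal X$ is given, and it need not be interior.

**Definition 1 (Admissible set):** The set $\mathcal X$ is admissible if its diameter is at most $R$, the function $h$ is convex with $L$-Lipschitz gradient on $\mathbb R^d$, and $\|\nabla h\|\ge L/\mu>0$ on the boundary of $\mathcal X$.

Thus $\mu$ bounds the global curvature used in [1], [2]. We put $\rho=1/\mu$ and $\kappa=\mu R$.

**Example 1:** The portfolio constraint in [1] is $x^\top\Sigma x\le\iota$, where $\Sigma$ is the empirical covariance of $n$ reward vectors. If $\Sigma\succ0$, one can take $\kappa$ to be twice its condition number. Evaluating $h$ from the data costs $O(nd)$, whereas a stochastic gradient costs $O(d)$.

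### B. ACCESS TO THE FEASIBLE SET

A *first-order query* at $q$ returns $h(q)$ and $\nabla h(q)$. A *separation query* either reports $q\in\mathcal X$ or, if $q\notin\mathcal X$, returns a unit vector $n$ with $\langle n,y-q\rangle\le0$ for all $y\in\mathcal X$. One first-order query implements one separation query.

## IV. TWO-CLOCK PROXIMAL STOCHASTIC GRADIENT

### A. ALGORITHM DESIGN

The method learns about $\mathcal X$ only through the following operation.

**Definition 2 (Probe):** A probe at $z$ with tolerance $\xi$ returns one of two objects.

- A *cut* is a unit vector $n$ with $\langle n,z-y\rangle\ge\rho/4$ for all $y\in\mathcal X$.
- A *model* is a pair $\mathcal B\subseteq\mathcal X\subseteq\mathcal S$, where $\mathcal B$ is a ball and $\mathcal S$ is a half-space or $\mathbb R^d$, such that

$$\operatorname{dist}(y,\mathcal B)\le\mu\|y-z\|^2+\xi\qquad\text{for all }y\in\mathcal S.\tag{2}$$

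Fix an integer $T\ge2$ and parameters $\eta>0$, $\theta\in(0,1]$ and $\xi\in(0,\rho]$. Let $\Lambda$ be the Lipschitz bound on $F$ from Assumption 1 below. Time runs over $[1,T]$, and the gradient clock ticks at the integers. To define the constraint clock, let

$$\phi(s)=\theta^{-1}\ln s+\sqrt{8\eta\Lambda\mu}\,(\sqrt s-1),\qquad N=\lceil\phi(T)\rceil.$$

Its ticks are $\tau_k=\phi^{-1}(k)$ for $0\le k<N$, and $\tau_N=T$. The $k$-th *window* is $[\tau_{k-1},\tau_k]$. Put $a_k=\tau_k-\tau_{k-1}$ and $\theta_k=a_k/\tau_k$.

Each summand of $\phi$ grows by at most $1$ on a window. Since $\ln(\tau_k/\tau_{k-1})\ge\theta_k$ and $\sqrt{\tau_k}-\sqrt{\tau_{k-1}}\ge a_k/(2\sqrt{\tau_k})$, we have

$$\theta_k\le\theta,\qquad \Lambda\mu\theta_k\le\frac1{2\eta a_k}.\tag{3}$$

Algorithm 1 builds piecewise constant paths $u$ and $\tilde u$, which may be infeasible. The iterate is the running average $x(s)$, and each window has an affine map $\Gamma_k$:

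$$x(s)=\frac1s\Big(x_1+\int_1^s\tilde u\Big),\qquad \Gamma_k(v)=(1-\theta_k)x(\tau_{k-1})+\theta_kv.$$

All integrals are over time, and $x_t=x(t)$.

**Algorithm 1: Two-Clock Method**

Set $w_1=\hat v_1=x_1$ and $g_1=0$. Process the consecutive pairs $s<s'$ of $\{1,\dots,T\}\cup\{\tau_0,\dots,\tau_N\}$ in increasing order. For each pair, take $t$ and $k$ with $[s,s']\subseteq[t,t+1]\cap[\tau_{k-1},\tau_k]$, and do the following.

1. If $s=t\ge2$, set $w_t=\int_{t-1}^tu$ and draw a stochastic subgradient $g_t$ of $f$ at $x_t$.
2. If $s=\tau_{k-1}$:
   - For $k\ge2$, let $\hat v_k$ be the mean of $u$ over window $k-1$.
   - Starting from $v=\hat v_k$, probe at $\Gamma_k(v)$. Whenever the result is a cut $n$, replace $v$ by $v-\frac{\rho}{4\theta_k}n$ and probe again.
   - When the result is a model, call it $(\mathcal B_k,\mathcal S_k)$ and set $v_k=v$.
3. On $(s,s']$, set
$$u=\operatorname*{argmin}_{y:\ \Gamma_k(y)\in\mathcal S_k}\ \langle g_t,y\rangle+r(y)+\frac{\|y-w_t\|^2}{2\eta}+\frac{\|y-v_k\|^2}{2\eta a_k},\tag{4}$$
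and $\tilde u=\Gamma_k^{-1}\big(P_{\mathcal B_k}(\Gamma_k(u))\big)$.

Return $x_T$.

If $C$ denotes the total number of cuts, the method makes $N+C$ probes.

### B. IMPLEMENTATION ANALYSIS

Step (4) is a proximal step for $r$ over one half-space, and it is executed at most $T+N$ times. It has a single dual variable, and a closed form when $r=0$. One may also move $r$ into $f$ and use its subgradients. Corollaries 1 and 2 are then unchanged, and each step costs $O(d)$ arithmetic operations.

A probe costs one first-order query (Lemma 2). With separation queries, it is implemented by Algorithm 2, where $\nu=\xi/18$. For $c\in\mathcal X$ and a unit vector $e$, the routine $\mathrm{Shoot}(c,e)$ bisects $[c,c+2Re]$, keeping one end inside $\mathcal X$ and one outside, until the length is at most $\nu^2/(3\rho)$. It returns the outer end $q$ and the separating vector $n$ at $q$.

**Algorithm 2: Probe at $z$ by Separation Queries**

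1. If $z\in\mathcal X$, set $z_0=z$. Otherwise, let $n_0$ be the answer at $z$ and set $z_0=z-\rho n_0$. If $z_0\notin\mathcal X$, with answer $n_1$, return the cut $(n_0+n_1)/\|n_0+n_1\|$.
2. For any unit $e$, compute $(q_\pm,n_\pm)=\mathrm{Shoot}(z_0,\pm e)$. Write $z_0=\lambda q_++(1-\lambda)q_-$, and set $c=z_0-\rho(\lambda n_++(1-\lambda)n_-)$.
3. Put $D=\|z-c\|$ and $\mathcal B=B(c,\rho-\nu)$. If $D\le\rho/2$, return $(\mathcal B,\mathbb R^d)$.
4. Put $e=(z-c)/D$, $(q,n)=\mathrm{Shoot}(c,e)$ and $\ell=\|q-c\|$. If $\ell\le\rho+\nu$, return $\mathcal B$ and $\mathcal S=\{y:\langle n,y-q\rangle\le0\}$.
5. With $\gamma=\min\{1,D/\ell\}$, replace $c$ by $c+\gamma(q-\rho n-c)$ and go to Step 3.

## V. CONVERGENCE ANALYSIS

**Assumption 1:**

- The set $\mathcal X$ is admissible.
- The function $f$ is convex on $\mathcal X$. At any $x\in\mathcal X$ we can draw $g$ such that, conditionally on the past, $\mathbb Eg=f'(x)\in\partial f(x)$, $\|f'(x)\|\le G$ and $\mathbb E\|g-f'(x)\|^2\le\sigma^2$.
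- The function $r$ is convex and $H$-Lipschitz on $\mathbb R^d$.

We write $\Lambda=G+H$ and $M=G+H+\sigma$. If $r$ is moved into $f$, its subgradients need to be bounded only on $\mathcal X$, as in [1]. The noise bound in [1] is stated for the first moment, but Lemma 2 there uses it almost surely. A variance bound suffices here.

**Assumption 2 (used only in Corollary 2):** The function $f$ is $\alpha$-strongly convex on $\mathcal X$, with $\alpha>0$.

The first lemma is known; see [5, Proposition 3 and Lemma 6].

**Lemma 1:** If $\mathcal X$ is admissible, then $\mathcal X=K+B(0,\rho)$, where $K=\{c:B(c,\rho)\subseteq\mathcal X\}$ is compact and convex. In particular, $\kappa\ge2$. Conversely, the sum of a nonempty compact convex set and $B(0,\rho)$ is admissible if its diameter is at most $R$.

**Proof:** At a boundary point $b$, the quadratic upper bound on $h$ is nonpositive on a ball through $b$ of radius $\|\nabla h(b)\|/L\ge\rho$. Hence the convex set $K+B(0,\rho)\subseteq\mathcal X$ contains the boundary of $\mathcal X$, and so equals $\mathcal X$. For the converse, take $h=\frac12(\operatorname{dist}(\cdot,K)^2-\rho^2)$ and $L=1$. $\square$

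**Lemma 2:** One first-order query implements a probe with tolerance $0$.

**Proof:** Let $p=\nabla h(z)$. If $h(z)>\rho\|p\|/4$, convexity shows that $p\ne0$ and that $p/\|p\|$ is a cut. Otherwise, define $\hat\rho^2=(\|p\|^2-2Lh(z))/L^2$. We claim that $\hat\rho^2\ge\rho^2/2$.

Suppose that $h(z)>0$, and let $b=P_{\mathcal X}(z)$. Then $z-b$ is a positive multiple of $\nabla h(b)$, so monotonicity of $\nabla h$ gives $\|p\|\ge\|\nabla h(b)\|\ge L\rho$. Hence $L^2\hat\rho^2\ge\|p\|^2-L\rho\|p\|/2\ge L^2\rho^2/2$.

Suppose that $h(z)\le0$. Write $p=\|p\|e$ with $e$ a unit vector, and take a boundary point $b=z+\ell e$ with $\ell\ge0$. Put $\omega=\|\nabla h(b)-p\|\le L\ell$. The standard inequality for smooth convex functions gives $0=h(b)\ge h(z)+\ell\|p\|+\omega^2/(2L)$. Therefore $L^2\hat\rho^2\ge(\|p\|+\omega)^2\ge L^2\rho^2$, which proves the claim.

Take $\mathcal B=B(z-p/L,\hat\rho)$ and $\mathcal S=\{y:h(z)+\langle p,y-z\rangle\le0\}$. These are the zero sublevel sets of the quadratic upper bound and the linear lower bound on $h$, so $\mathcal B\subseteq\mathcal X\subseteq\mathcal S$. For $y\in\mathcal S$, expanding the square gives $\|y-z+p/L\|^2\le\hat\rho^2+\|y-z\|^2$. Thus $\operatorname{dist}(y,\mathcal B)\le\|y-z\|^2/(2\hat\rho)\le\mu\|y-z\|^2$. $\square$

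**Lemma 3:** For $0<\xi\le\rho$, Algorithm 2 implements a probe with $O(\log^2(R/\xi))$ separation queries.

**Proof:** Let $n$ be the answer at some $q\notin\mathcal X$, and let $c_0\in K$. Since $c_0+\rho n\in\mathcal X$, we have $\langle n,q-c_0\rangle\ge\rho$, and hence

$$\|q-\rho n-c_0\|^2\le\|q-c_0\|^2-\rho^2.\tag{5}$$

*The cut.* Put $p=\rho(n_0+n_1)$. Applying (5) twice gives

$$2\langle p,z-c_0\rangle\ge2\rho^2+\|p\|^2\ge2\sqrt2\,\rho\|p\|\qquad(c_0\in K).$$

So $p\neq0$, and Lemma 1 gives $\langle p/\|p\|,z-y\rangle\ge(\sqrt2-1)\rho>\rho/4$ for all $y\in\mathcal X$.

*Invariants.* An output $q$ of Shoot lies within $\rho+\nu^2/(3\rho)$ of $K$. By (5), $\operatorname{dist}(q-\rho n,K)\le\nu$. Every $c$ is a convex combination of such points $q-\rho n$. Hence $\operatorname{dist}(c,K)\le\nu$ and $c\in\mathcal B\subseteq\mathcal X$.

After Step 2 we have $D\le2\rho$. Step 5 changes $z-c$ into $(D-\gamma\ell)e+\gamma\rho n$, so it decreases $D$ by at least $\gamma(\ell-\rho)$.

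*Termination.* Let $D_*=\operatorname{dist}(z,K)$ and $\Phi=D-D_*+\nu\in[0,3\rho]$. Consider an execution of Step 5, where $\ell-\rho>\nu$ and $\operatorname{dist}(q,K)>\rho$.

If $\ell\ge D$, then $\rho<D_*+\ell-D$. If $\ell<D$, convexity of the distance gives $\rho<\nu+\ell D_*/D$, so $D-D_*<(D/\ell)(\ell-\rho+\nu)$. Since $D/\ell\le2$, both cases yield $\Phi\le5(\ell-\rho)$.

The decrease $\gamma(\ell-\rho)$ is at least $(\ell-\rho)/4$ if $\ell\le2\rho$, and at least $\rho/4$ otherwise. Thus $\Phi$ decreases by at least $\max\{\Phi/20,\nu/4\}$. There are therefore $O(\log(\rho/\nu))$ iterations, each using $O(\log(R/\nu))$ queries.

*The model.* If Step 3 returns, then for every $y$,

$$\operatorname{dist}(y,\mathcal B)\le(\|y-z\|-\rho/2)_++\nu\le\mu\|y-z\|^2+\nu.$$

If Step 4 returns, then $\mathcal B\subseteq\mathcal X\subseteq\mathcal S$ gives $\rho-\nu\le\ell\langle n,e\rangle\le\rho+\nu$. Hence $\langle n,e\rangle\ge1-2\nu/\rho$, and the point $z'=c+Dn$ satisfies $\|z-z'\|^2\le16\rho\nu$.

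For $y\in\mathcal S$, put $\beta=\langle n,y-c\rangle\le\rho+\nu$. For either sign of $\beta$, we have $\beta^2\le(\rho+\nu)^2+(\beta-D)^2$. It follows that $\|y-c\|^2\le(\rho+\nu)^2+\|y-z'\|^2$, and so

$$\operatorname{dist}(y,\mathcal B)\le2\nu+\frac{\|y-z'\|^2}{2\rho}\le\mu\|y-z\|^2+18\nu.\qquad\square$$

**Lemma 4:** Algorithm 1 terminates, and $x(s)\in\mathcal X$ for all $s\in[1,T]$. If $C_k$ is the number of cuts in window $k$, then

$$\|v_k-x_*\|^2\le\|\hat v_k-x_*\|^2-\frac{C_k}{16\mu^2\theta^2},\tag{6}$$

and throughout this window,

$$\Lambda\|\tilde u-u\|\le\frac{\|u-v_k\|^2}{2\eta a_k}+\frac{\Lambda\xi}{\theta_k}.\tag{7}$$

**Proof:** Assume inductively that $x(\tau_{k-1})\in\mathcal X$, so that $\Gamma_k(x_*)\in\mathcal X$. A cut at $\Gamma_k(v)$ then satisfies $\langle n,v-x_*\rangle\ge\rho/(4\theta_k)$. The update therefore reduces $\|v-x_*\|^2$ by at least $\rho^2/(16\theta_k^2)$. This shows that the loop ends and, with (3), proves (6).

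Let $\tau_{k-1}<s\le\tau_k$, and let $\bar u$ be the mean of $\tilde u$ over $(\tau_{k-1},s]$. Convexity of $\mathcal B_k$ gives $\Gamma_k(\bar u)\in\mathcal B_k$. Moreover, $x(s)=(1-\lambda)x(\tau_{k-1})+\lambda\bar u$ with $\lambda=1-\tau_{k-1}/s\le\theta_k$. Thus $x(s)$ lies between the feasible points $x(\tau_{k-1})$ and $\Gamma_k(\bar u)$, which completes the induction.

Finally, (2) with $z=\Gamma_k(v_k)$ and $y=\Gamma_k(u)$ reads $\theta_k\|\tilde u-u\|\le\mu\theta_k^2\|u-v_k\|^2+\xi$. Now (3) gives (7). $\square$

**Lemma 5:** Define $I=\int_1^T\big(r(u)-r(x_*)+\Lambda\|\tilde u-u\|\big)$. Every run satisfies

$$\sum_{t=2}^{T-1}\langle g_t,w_t-x_*\rangle+I+\frac{\|w_T-x_*\|^2}{2\eta}+\frac{C}{32\eta\mu^2\theta^2}\le\frac{\|x_1-x_*\|^2}{\eta}+\frac\eta2\sum_{t=2}^{T-1}\|g_t\|^2+\Lambda\xi NT.$$

Moreover, each $w_t$ is square integrable.

**Proof:** The point $x_*$ is feasible in (4). Strong convexity of that subproblem gives

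$$\begin{aligned}\langle g_t,u-x_*\rangle+r(u)-r(x_*)\le{}&\frac{\|w_t-x_*\|^2-\|u-x_*\|^2-\|u-w_t\|^2}{2\eta}\\&+\frac{\|v_k-x_*\|^2-\|u-x_*\|^2-\|u-v_k\|^2}{2\eta a_k}.\end{aligned}\tag{8}$$

Add (7) and the inequality $\langle g_t,w_t-u\rangle\le\frac\eta2\|g_t\|^2+\frac1{2\eta}\|u-w_t\|^2$. The terms $\|u-w_t\|^2$ and $\|u-v_k\|^2$ cancel.

Now integrate over $[1,T]$. We group the first fraction by unit intervals and the second by windows. The means of $u$ on these intervals are $w_{t+1}$ and $\hat v_{k+1}$, where $w_T$ and $\hat v_{N+1}$ are defined as in Algorithm 1. By Jensen's inequality, the two fractions contribute at most

$$\frac1{2\eta}\sum_{t=1}^{T-1}\big(\|w_t-x_*\|^2-\|w_{t+1}-x_*\|^2\big)+\frac1{2\eta}\sum_{k=1}^N\big(\|v_k-x_*\|^2-\|\hat v_{k+1}-x_*\|^2\big).$$

The first sum telescopes, and the second does so after applying (6). The tolerance contributes $\Lambda\xi\sum_ka_k/\theta_k=\Lambda\xi\sum_k\tau_k\le\Lambda\xi NT$. Since $g_1=0$, the stated inequality follows.

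For integrability, let $D$ be the largest distance to $x_*$ among $x_1$ and the earlier values of $u$. Both $w_t$ and $v_k$ lie within $D$ of $x_*$. If $U=\|u-x_*\|>D$, then (8) gives $U^2-D^2\le2\eta(\|g_t\|+H)U$. Hence $U\le D+2\eta(\|g_t\|+H)$ in each of the at most $T+N$ steps. $\square$

**Theorem 1:** Under Assumption 1, Algorithm 1 draws fewer than $T$ stochastic subgradients, all at feasible points. It makes $N+C$ probes and returns $x_T\in\mathcal X$ with

$$\mathbb E F(x_T)-F_*+\frac{\mathbb EC}{32\eta T\mu^2\theta^2}\le\frac{F(x_1)-F_*}{T}+\frac{\|x_1-x_*\|^2}{\eta T}+\frac{\eta(G^2+\sigma^2)}2+\Lambda N\xi.$$

**Proof:** Feasibility is part of Lemma 4. Write $f_t=f'(x_t)$. Since $tx_t-(t-1)x_{t-1}=\int_{t-1}^t\tilde u$, convexity gives, for $t\ge2$,

$$\begin{aligned}t\big(f(x_t)-f(x_*)\big)-(t-1)\big(f(x_{t-1})-f(x_*)\big)&\le\langle f_t,(t-1)(x_t-x_{t-1})+x_t-x_*\rangle\\&\le\langle f_t,w_t-x_*\rangle+G\int_{t-1}^t\|\tilde u-u\|.\end{aligned}$$

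Jensen's inequality gives $Tr(x_T)\le r(x_1)+\int_1^T(r(u)+H\|\tilde u-u\|)$. Summing these bounds,

$$T(F(x_T)-F_*)\le F(x_1)-F_*+\sum_{t=2}^T\langle f_t,w_t-x_*\rangle+I.$$

The term $t=T$ is at most $\eta G^2/2+\|w_T-x_*\|^2/(2\eta)$. In the other terms, write $f_t=g_t+(f_t-g_t)$ and apply Lemma 5. Each $w_t$ is square integrable and is determined before $g_t$ is drawn, so $\mathbb E\langle f_t-g_t,w_t-x_*\rangle=0$. Also, $\mathbb E\|g_t\|^2\le G^2+\sigma^2$. Taking expectations and dividing by $T$ proves the theorem. $\square$

**Insight 1:** The curvature affects only how often the set is inspected. A smaller $\theta$ creates more windows, about $\theta^{-1}\ln T$ of them, but allows fewer cuts, about $\kappa^2\theta^2$. Balancing the two produces the exponent $2/3$.

From now on, take $\theta=\kappa^{-2/3}$ and $\xi=\min\{\rho,\eta M/(2N)\}$. Theorem 1 then gives

$$\mathbb EF(x_T)-F_*\le\frac{F(x_1)-F_*}T+\frac{\|x_1-x_*\|^2}{\eta T}+\eta M^2.\tag{9}$$

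If $\eta\le R/(M\sqrt T)$, it also gives $\mathbb EC\le32\mu^2\theta^2(\eta MR+R^2+\eta^2M^2T)\le96\kappa^{2/3}$. Hence

$$\mathbb E(N+C)\le1+\kappa^{2/3}(96+\ln T)+\sqrt{8\eta M\mu T}.\tag{10}$$

**Corollary 1:** Under Assumption 1, the choice $\eta=R/(M\sqrt T)$ gives

$$\mathbb EF(x_T)-F_*\le\frac{3MR}{\sqrt T}.$$

The expected number of first-order queries is $O(\kappa^{2/3}\log T+\kappa^{1/2}T^{1/4})$. With separation queries, this count is multiplied by $O(\log^2(\kappa T))$.

**Proof:** Use (9), (10) and Lemmas 2 and 3. Note that $R/\xi=\max\{\kappa,2N\sqrt T\}$ is polynomially bounded in $\kappa T$. $\square$

**Corollary 2:** Under Assumptions 1 and 2, for $T\ge8$, a restarted version of Algorithm 1 draws at most $T$ stochastic subgradients, all at feasible points, and returns $\hat x\in\mathcal X$ with

$$\mathbb EF(\hat x)-F_*\le\frac{192M^2}{\alpha T}.$$

The expected number of first-order queries is $O(\kappa^{2/3}\log^2T+\sqrt{\mu M/\alpha}\,\log T)$. With separation queries, this count is multiplied by $O(\log^2(\kappa T))$.

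**Proof:** Strong convexity bounds the diameter by $2G/\alpha$, so we may assume $R\le2G/\alpha$. Stage $j\ge1$ starts from the preceding output, or from $x_1$ if $j=1$, and uses

$$T_j=2^{j+2},\qquad\eta_j=\min\Big\{\frac R{M\sqrt{T_j}},\frac{16}{\alpha T_j}\Big\}.$$

Run the largest number $J$ of stages with $\sum_{j=1}^JT_j\le T$. Then $T_J>T/4$.

Let $\Delta_j$ be the expected error after stage $j$. We show by induction that $\Delta_j\le48M^2/(\alpha T_j)$. For $x\in\mathcal X$,

$$\tfrac\alpha2\|x-x_*\|^2\le F(x)-F_*\le M\|x-x_*\|.$$

Thus $\Delta_0\le2M^2/\alpha$, which gives the base case with $T_0=4$.

Apply (9) conditionally on the earlier stages. If $\eta_j$ equals the first term of the minimum, then $\Delta_j\le3\eta_jM^2\le48M^2/(\alpha T_j)$. Otherwise,

$$\Delta_j\le\frac{\Delta_{j-1}}8+\frac{2\Delta_{j-1}}{\alpha\eta_jT_j}+\eta_jM^2=\frac{\Delta_{j-1}}4+\frac{16M^2}{\alpha T_j}\le\frac{40M^2}{\alpha T_j}.$$

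This proves the error bound. By (10), each of the $O(\log T)$ stages makes $O(\kappa^{2/3}\log T+\sqrt{\mu M/\alpha})$ probes in expectation. Since $\alpha R\le2M$, the ratio $R/\xi$ is again polynomially bounded in $\kappa T$. $\square$

**Tightness.** The orders $1/\sqrt T$ and $1/T$ cannot be improved even on a known ball [17]. It remains to bound the number of constraint queries from below.

Fix $m\ge1$ and $\delta=1/(24m^{3/2})$. Let $b_1,\dots,b_m$ be a uniformly random orthonormal family in $\mathbb R^{d-1}$, and define

$$\psi_j(y)=\max\Big\{2\|y\|-3,\ \max_{i\le j}\big(\langle b_i,y\rangle-4i\delta\big)\Big\},\qquad\psi=\psi_m.$$

The function $\psi$ is convex and $2$-Lipschitz. With the unit vector $y^\circ=-m^{-1/2}\sum_ib_i$, it satisfies

$$\psi(0)\le0,\qquad\sqrt m\,\psi(y^\circ)\le-1,\qquad\sqrt m\,\psi\ge-2.\tag{11}$$

For the last bound, $\psi(y)\ge0$ when $\|y\|\ge3/2$, and averaging over $i$ gives $\sqrt m\,\psi(y)\ge-\|y\|-1/6$.

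**Lemma 6:** Suppose that a randomized procedure adaptively chooses subspaces $V_1,\dots,V_m$ of dimension at most $2$. After choosing $V_j$, it is told $\psi$ on $U_j=V_j+B(0,\delta)$. If $d\ge m+320m^2/\delta^2$, then with probability at least $0.9$ we have $\sqrt m\,\psi\ge-1/4$ on every $U_j$.

**Proof:** Fix the randomness of the procedure. Consider a modified run in which round $j$ reveals $\psi_j$ on $U_j$. In this run, $V_j$ depends only on $b_1,\dots,b_{j-1}$. Given these vectors, each $b_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. Thus $\mathbb E\|P_{V_j}b_i\|^2\le2/(d-m)$. By Markov's inequality and a union bound, with probability at least $0.9$ we have $\|P_{V_j}b_i\|\le\delta/4$ for all pairs $i\ge j$.

On this event, let $y\in U_j$. If $\|y\|\ge3$, then $\psi(y)=\psi_j(y)=2\|y\|-3>0$. Otherwise, $|\langle b_i,y\rangle|\le2\delta$ for all $i\ge j$. Every term with $i>j$ is then at most $-(4j+2)\delta$, and the $j$-th term is at least this number. Hence

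$$\psi(y)=\psi_j(y)\ge-6m\delta=-\frac1{4\sqrt m}.$$

In particular, the modified and true runs coincide, by induction on $j$. $\square$

**Theorem 2:** Let $\kappa\ge11520$ and $0<\epsilon\le1/20$, and let $d$ be sufficiently large in terms of $\kappa$ and $\epsilon$. Write $x=(y,\zeta)\in\mathbb R^{d-1}\times\mathbb R$, and let $F(x)=G\zeta$ be known, with $G>0$. Suppose that a randomized method, for every admissible $\mathcal X\ni0$ and every valid oracle, returns a feasible point with expected error at most $\epsilon GR$. Then its worst-case expected number of queries is

- $\Omega(\sqrt{\kappa/\epsilon})$ for first-order queries;
- $\Omega(\kappa^{2/3}+\sqrt{\kappa/\epsilon})$ for separation queries.

Both bounds remain valid if the method may also spend a query to obtain the exact endpoints of the intersection of a line with $\mathcal X$, together with the normals there.

**Proof:** Rescaling preserves $\kappa$ and $\epsilon$, so we may choose $R$. We give two random instances. In both, the set and the oracle answers over $(V+B(0,\delta/2))\times\mathbb R$ come from a function that is determined there by $\psi$ on $V+B(0,\delta)$. The $y$-components of a queried point or line lie in a subspace $V$ of dimension at most $2$. Hence one round of Lemma 6 simulates one query.

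Suppose that the expected number of queries is at most $m/10$ on every instance. With probability at least $0.9$, the method stops after at most $m-1$ queries. We then spend one more round on its output $(\hat y,\hat\zeta)$. By Lemma 6, with probability at least $0.8$,

$$\sqrt m\,\psi\ge-1/4\quad\text{on }B(\hat y,\delta).\tag{12}$$

For each instance, we show that this contradicts the assumed accuracy.

*The term $\sqrt{\kappa/\epsilon}$.* Take $R=10$, $\lambda=20\epsilon\le1$ and $m=\lfloor\sqrt{\kappa/(11520\lambda)}\rfloor\ge1$. Define

$$\hat\psi(y)=\min_{y'}\Big\{\psi(y')+\frac2\delta\|y'-y\|^2\Big\},\qquad h(x)=\lambda\sqrt m\,\hat\psi(y)-\zeta+(\|x\|-2)_+^2.$$

Since $\psi$ is $2$-Lipschitz, the minimizer $y'$ lies within $\delta/2$ of $y$. This gives the required locality. The Moreau envelope $\hat\psi$ is convex, has a $(4/\delta)$-Lipschitz gradient, and satisfies $\inf\psi\le\hat\psi\le\psi$. So $h$ is convex, and we may take $L=96\lambda m^2+2$.

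By (11), $h(x)\ge-2-\|x\|+(\|x\|-2)_+^2$, so $\mathcal X\subseteq B(0,5)$. Since $h(0,1)\le-1$, convexity gives $\|\nabla h\|\ge1/6$ on the boundary. Our choice of $m$ ensures $60L\le\kappa$, so $\mathcal X$ is admissible. By (11), it contains $0$ and $(y^\circ,-\lambda)$.

Under (12), feasibility forces $\hat\zeta\ge\lambda\sqrt m\,\hat\psi(\hat y)\ge-\lambda/4$. The expected error, averaged over the instances, is at least $0.8\cdot\frac34\lambda G=12\epsilon G>\epsilon GR$. This contradiction proves the bound for first-order queries, and hence also for separation queries.

*The term $\kappa^{2/3}$.* Take $R=3$ and $m=\lfloor(\kappa/144)^{2/3}\rfloor$, so that $\rho=3/\kappa\le\delta/2$. Define the convex functions

$$\Psi(y,\zeta)=\max\{\|y\|-1,\ |\zeta|-1,\ \sqrt m\,\psi(y)-\zeta\},\qquad\Psi_\rho(x)=\min_{\|x'-x\|\le\rho}\Psi(x').$$

Let $K_0=\{\Psi\le0\}$ and $\mathcal X=\{\Psi_\rho\le0\}=K_0+B(0,\rho)$. By (11), $K_0$ contains $0$ and $(y^\circ,-1)$. The diameter of $\mathcal X$ is at most $2\sqrt2+\delta\le3$, so $\mathcal X$ is admissible by Lemma 1.

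At an infeasible point, the oracle returns the normalized least-norm subgradient of $\Psi_\rho$. This is a valid separating vector, and $\Psi_\rho$ has the required locality because $\rho\le\delta/2$.

We have $F_*=-G(1+\rho)$. The output lies within $\rho$ of some $(y',\zeta')\in K_0$. Under (12), $\zeta'\ge\sqrt m\,\psi(y')\ge-1/4$, and so $\hat\zeta\ge-1/4-\rho$. The averaged expected error is at least $0.8\cdot\frac34G>\epsilon GR$, again a contradiction.

Finally, the larger of the two lower bounds is at least half their sum. $\square$

To compare with Corollary 1, take $H=\sigma=0$ and $\epsilon=3/\sqrt T$, with $T\ge3600$. Theorem 2 shows that $\Omega(\kappa^{2/3}+\kappa^{1/2}T^{1/4})$ separation queries are necessary. If $T\ge\kappa$, then $\kappa^{2/3}\log T=O(\kappa^{1/2}T^{1/4})$, so our first-order query count is optimal up to an absolute constant.

To compare with Corollary 2, let $\alpha R\le G/40$ and $f(x)=\frac G2\zeta+\frac\alpha2\|x\|^2$. Since $0\in\mathcal X$, its gradient has norm at most $G$ on $\mathcal X$. Expected error at most $\alpha R^2/2$ for $f$ implies expected error at most $\alpha R^2$ for its linear part. Theorem 2, applied with $G/2$ and $\epsilon=2\alpha R/G$, shows that this already requires $\Omega(\kappa^{2/3}+\sqrt{\mu G/\alpha})$ separation queries.

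**Insight 2:** Up to logarithmic factors, a noisy nonsmooth convex objective needs no more separation queries than a known linear one at the same relative accuracy.

## VI. CONCLUSION AND FUTURE WORK

Over a smooth set in high dimension, the separation complexity of relative accuracy $\epsilon$ is $\kappa^{2/3}+\sqrt{\kappa/\epsilon}$, up to logarithmic factors. One method attains it together with the optimal number of stochastic subgradients, all drawn at feasible points.

Unlike the method of [1], ours needs an upper bound on the curvature, and also $L$ if it uses first-order queries. Its query bounds hold in expectation, and we have not tested it numerically. It remains open to remove the logarithmic gaps, and to determine the first-order query complexity with feasible samples when $T<\kappa$.
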